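# The Size of a Fixed Design That Serves Every Three-Layer Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many distinct training inputs, fixed in advance, are needed to make the Fisher information matrix nonsingular at every irreducible three-layer perceptron. For logistic networks with $L$ inputs and $H$ hidden units, we prove that the minimum lies between $2H(L+1)+1-b(H)$ and $2H(L+1)+1+H$, where $b(H)$ is the number of ones in the binary expansion of $H$. The lower bound is topological, and it is attained when $H=1$. It also applies to sets of inputs whose noise-free outputs determine every network. Inputs chosen sequentially do that job with at most one more point than there are weights. Hence, as $L\to\infty$, a fixed design needs asymptotically twice as many points as an active one.

## 1 INTRODUCTION

Active learning based on Fisher information needs the inverse of an information matrix. Fukumizu (1996a, 1996b) proved that for a three-layer perceptron this inverse exists exactly when no hidden unit is redundant, provided that the training inputs have an everywhere positive density. An experiment, however, uses finitely many inputs. For one given irreducible network with $d$ weights, $d$ suitable inputs are enough, but the network is unknown. We ask how small a set of inputs can be if it must serve all irreducible networks at once.

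Earlier work gives upper bounds. Sontag (1996, 2002) showed that $2d+1$ generic experiments identify any analytic model with $d$ parameters, and he constructed models for which this number is necessary. Finite-sample identification of networks has since been studied by Xia and Xu (2025), Sarangi et al. (2026), and Grohs and Trödler (2026), who use $2d+1$ generic samples for deep tanh networks. We know of no earlier lower bound close to $2d$ for sigmoidal perceptrons.

We prove such a bound for every $L$ and $H$. It holds for all designs, however specially arranged. The method comes from the theory of $k$-regular maps (Cohen & Handel, 1978; Chisholm, 1979; Blagojević et al., 2021). Chisholm's theorem, applied to a small ball of hidden units, would show that identification needs $2H(L+1)+1-L\,b(H)$ points when $L+1$ is a power of two. The new ingredient is the sign symmetry of a hidden unit. It removes both the restriction on $L$ and the factor $L$ in the last term.

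## 2 TRAINING DATA ON A FINITE SET

### 2.1 TWO REQUIREMENTS ON A DESIGN

Consider the networks

$$f(x;\theta)=\sum_{j=1}^H w_j\,s(\ell_j(x))+\eta,\qquad \ell_j(x)=u_j\cdot x+\zeta_j,\qquad x\in\mathbf R^L, \tag{1}$$

where $s(t)=1/(1+e^{-t})$. They have $d=H(L+2)+1$ weights. We identify the space $V$ of affine functions on $\mathbf R^L$ with the Euclidean space $\mathbf R^{L+1}$.

A tuple $(\ell_1,\dots,\ell_H)$ is *separated* if every $u_j\neq0$ and $\ell_i\neq\pm\ell_j$ for $i\ne j$. A parameter $\theta$ is *irreducible* if its tuple is separated and every $w_j\ne0$. We use Fukumizu's theorem in the following form: for a separated tuple of any length, the functions

$$1,\qquad s(\ell_j),\qquad s'(\ell_j),\qquad x_i\,s'(\ell_j)\qquad(1\le i\le L,\ 1\le j\le H) \tag{2}$$

are linearly independent on $\mathbf R^L$.

A *design* is a finite set $X\subset\mathbf R^L$. If the training distribution $r$ has support $X$, the information matrix is

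$$J(\theta)=\sum_{x\in X}r(x)\,\nabla_\theta f(x;\theta)\,\nabla_\theta f(x;\theta)^T .$$

For irreducible $\theta$, it is nonsingular exactly when the functions (2) are independent on $X$. We call $X$

* *regular* if $J(\theta)$ is nonsingular for every irreducible $\theta$;
* *identifying* if any two networks (1) that agree on $X$ agree on $\mathbf R^L$.

Let $n_{\rm reg}$ and $n_{\rm id}$ be the smallest sizes of such designs. Both numbers are unchanged if the network has several outputs. A linear relation among the derivatives, or a coincidence of two networks, can be read one output at a time, and a one-output example can be placed in the first output.

### 2.2 REVIEW OF THE UPPER BOUNDS

The next proposition is Sontag's dimension count, with the scale of the linear coefficients normalized away.

**Proposition 1** *Almost every design of $2H(L+1)+1+H$ points is regular. Almost every design of $2d-1$ points is identifying.*

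*Proof.* Let $g(x;\lambda)$ be analytic, where $\lambda$ ranges over a manifold of dimension $p$ and $g(\cdot\,;\lambda)\not\equiv0$ for each $\lambda$. At a zero of $g(\cdot\,;\lambda)$ there is a multi-index $\kappa$ with $\partial_x^\kappa g=0$ and $\nabla_x\partial_x^\kappa g\neq0$. Hence the tuples $(\lambda,x^{(1)},\dots,x^{(n)})$ with $g(x^{(\nu)};\lambda)=0$ for all $\nu$ lie in countably many manifolds of dimension $p+nL-n$. For $n=p+1$, their projections to $\mathbf R^{nL}$ have measure zero.

For regularity, let $g$ be a combination of (2) at a separated tuple, with a unit coefficient vector. Then $p=H(L+1)+d-1$. For identification, let $g$ be a nonzero network with $2H$ units whose $2H+1$ linear coefficients form a unit vector. Then $p=2H(L+2)=2d-2$. ∎

## 3 SINGULARITY ON A SMALL DESIGN

### 3.1 A PROBLEM ON FIXED DESIGNS

The dimension count leaves open whether a well-arranged design could be much smaller, since the equations it counts might have no real solution. The sign symmetry of $s$ forces solutions to exist. For $X=\{x^{(1)},\dots,x^{(n)}\}$, define $\varphi:V\to\mathbf R^{n-1}$ by

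$$\varphi(\ell)=\big(s(\ell(x^{(\nu)}))-s(\ell(x^{(n)}))\big)_{\nu<n}. \tag{3}$$

Since $s(-t)=1-s(t)$, this map is odd. A relation $\sum c_j\varphi(\ell_j)=0$ says that $\sum c_js(\ell_j)$ is constant on $X$.

A first consequence is easy. Regard $y_j\in\mathbf R^L$ as a linear function. The map $(y_1,\dots,y_{2H})\mapsto\sum_j\|y_j\|\,\varphi(jy_j/\|y_j\|)$ extends to a continuous odd map on $S^{2HL-1}$. By the Borsuk–Ulam theorem it has a zero if $n\le 2HL$, so $n_{\rm id}>2HL$. This argument does not use the thresholds or treat the information matrix, and for $L\le2$ it does not exceed the number of weights. To go further, we let hidden units circle around one another.

### 3.2 A LOWER BOUND ON THE SIZE OF A DESIGN

Put

$$n_0=2H(L+1)+1-b(H).$$

The following theorem shows that every design with fewer than $n_0$ points fails both requirements.

**Theorem 1** *There is a compact set $K$ of irreducible parameters, depending only on $H$ and $L$, such that for every design $X$ with fewer than $n_0$ points:*

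*(1) $J(\theta)$ is singular for some $\theta\in K$;*

*(2) two irreducible networks with $H$ hidden units agree on $X$ but differ as functions.*

*Consequently, $n_0\le n_{\rm reg}\le n_0+H+b(H)$ and $n_0\le n_{\rm id}\le 2d-1$.*

Since $K$ is compact, the networks in (1) stay away from the reducible ones. In particular, if the environmental distribution has a positive density, Fukumizu's reduction procedure leaves all of them untouched once its tolerance is small enough.

The proof uses configurations built on binary trees, as in Hung (1990). Let $T_0$ be a point, and put

$$T_{h+1}=(S^L\times T_h\times T_h)/\rho,\qquad \rho(p,m,m')=(-p,m',m),$$

where $S^L$ is the unit sphere of $V$. Then $T_h$ is a closed manifold of dimension $L(2^h-1)$.

Fix $\varepsilon\in(0,1]$, and put $\varepsilon_0=\varepsilon$ and $\varepsilon_h=1$ for $h\ge1$. Each $m\in T_h$ determines a set of offsets $O(m)\subset V$. For $h=0$ it is $\{0\}$, and for $m,m'\in T_h$ we set

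$$O[p,m,m']=\big(\varepsilon_hp+\tfrac14O(m)\big)\cup\big(-\varepsilon_hp+\tfrac14O(m')\big).$$

By induction, $O(m)$ consists of $2^h$ distinct vectors of norm at most $4/3$.

Let $E_h\to T_h$ be the vector bundle whose fibre at $m$ is the space of real functions on $O(m)$. Thus $E_0=\mathbf R$ and $E_{h+1}=(S^L\times E_h\times E_h)/\rho$. Define an involution $\tau$ to be $-1$ on $E_0$, and recursively

$$\tau[p,e,e']=[-p,\tau e,\tau e'].$$

It covers an involution of $T_h$, and it changes the signs of all offsets and of all the values attached to them. Let $\tau$ act antipodally on $S^{L-1}$, and put

$$B_h=(S^{L-1}\times T_h)/\tau .$$

This is a closed manifold of dimension $2^hL-1$, and $E_h$ descends to a bundle of rank $2^h$ on it.

All cohomology below has coefficients in $\mathbf F_2$. We write $W_i$ and $\bar W_i$ for the Stiefel–Whitney classes and their duals (Milnor & Stasheff, 1974).

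**Lemma 1** *For every $L\geq 1$ and $h\ge1$, the class $\bar W_{\dim B_h}(E_h)$ on $B_h$ is nonzero.*

We prove the lemma in Section 3.3.

*Proof of Theorem 1.* Write $b=b(H)$ and $2H=2^{h_1}+\dots+2^{h_b}$, with distinct $h_i\ge1$. Choose $v_i\in S^{L-1}$, regarded as a linear function, and $m_i\in T_{h_i}$. Form the $2H$ hidden units

$$i\,v_i+\tfrac14o\qquad(o\in O(m_i),\ 1\le i\le b). \tag{4}$$

The units of the $i$th block are distinct and lie within $1/3$ of $iv_i$. The tuple (4) is therefore separated.

Let $X$ have $n<n_0$ points. We claim that, for each $\varepsilon$, the images under $\varphi$ of some tuple (4) are linearly dependent.

Let $E$ be the product of the bundles $E_{h_i}$ over $B=\prod_iB_{h_i}$. It has rank $2H$, and $\dim B=2HL-b$. By Lemma 1 and the Whitney and Künneth formulas, $\bar W_{\dim B}(E)\neq0$. Consider the map

$$(v_i,m_i,c_i)_{i\le b}\ \longmapsto\ \sum_i\sum_{o\in O(m_i)}c_i(o)\,\varphi\big(iv_i+\tfrac14o\big),$$

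where $c_i$ is a function on $O(m_i)$. Because $\varphi$ is odd, this map is invariant under $\tau$ in each block. It thus defines a fibrewise linear map $E\to\mathbf R^{n-1}$.

If the claim failed, this map would be injective on every fibre. Then $E$ would have a complement of rank $n-1-2H$, with Stiefel–Whitney classes $\bar W_i(E)$. But $n-1-2H<2HL-b=\dim B$, which contradicts $\bar W_{\dim B}(E)\ne0$. The claim follows.

*Part (2).* Take $\varepsilon=1$. The claim gives a function

$$F=c_0+\sum_{j=1}^{2H}c_js(\ell_j),\qquad \sum_{j\ge1}c_j^2=1, \tag{5}$$

that vanishes on $X$. By the independence of (2), $F\not\equiv0$.

Let $S=\{j\ge1:c_j\neq0\}$. Choose $H$-element sets $U,U'\subset\{1,\dots,2H\}$ as follows: if $|S|\ge H$, take $U\cup U'=S$, and otherwise take $U=U'\supset S$. Build a network $f$ on the units in $U$ and a network $f'$ on those in $U'$. A unit in $U\setminus U'$ gets weight $c_j$ in $f$, and a unit in $U'\setminus U$ gets weight $-c_j$ in $f'$. A common unit gets weight $c_j+2$ in $f$ and $2$ in $f'$. With output thresholds $c_0$ and $0$, both networks are irreducible, and $f-f'=F$.

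*Part (1).* The units (4) come in $H$ pairs $\ell_j\pm\delta_jp_j$. Here $\|p_j\|=1$, and $\delta_j=4^{-h_i}\varepsilon$ in the $i$th block. The centres $\ell_j$ are given by the same construction with one level fewer and with $\varepsilon=1$. They therefore range over a compact set of separated $H$-tuples that does not depend on $\varepsilon$ or $X$. Let $K$ consist of these tuples, with $w_j=1$ and $\eta=0$.

Write the dependence given by the claim as

$$\sum_{j=1}^H c_j\frac{\varphi(\ell_j+\delta_jp_j)+\varphi(\ell_j-\delta_jp_j)}2+\sum_{j=1}^H c_j'\frac{\varphi(\ell_j+\delta_jp_j)-\varphi(\ell_j-\delta_jp_j)}{2\delta_j}=0,$$

normalized so that $\sum(c_j^2+c_j'^2)=1$. Let $\varepsilon\to0$ along a sequence on which all $\ell_j,p_j,c_j,c_j'$ converge. In the limit,

$$\sum_j\big(c_j\,s(\ell_j)+c_j'\,p_j\,s'(\ell_j)\big)$$

is constant on $X$. This is a nontrivial relation among the functions (2) on $X$, so $J$ is singular at a point of $K$.

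The upper bounds are those of Proposition 1. ∎

Repeating noisy observations cannot repair such a design.

**Corollary 1** *Let the environmental distribution $Q$ have a positive density, and let the outputs be observed with independent additive Gaussian noise. There is $c=c(H,L,Q)>0$ with the following property. Suppose all training inputs lie in a fixed set of fewer than $n_0$ points. Then, for every sample size and every estimator $\hat f$, some irreducible network $f$ satisfies $\mathrm E\int(\hat f-f)^2dQ\ge c$.*

*Proof.* The variance of (5) under $Q$ is positive and continuous on the compact set of tuples (4) with $\varepsilon=1$ and unit vectors $(c_1,\dots,c_{2H})$. Call its minimum $4c$. The networks $f$ and $f'$ of part (2) generate data with the same law, and $\int(f-f')^2dQ\ge4c$. Their two risks therefore sum to at least $2c$. ∎

### 3.3 COMPUTATION OF THE OBSTRUCTION

We use Steenrod's external square (Steenrod & Epstein, 1962, Chapter VII) in fibrewise form. Let $\pi:Z\to A$ be a bundle whose fibre is a closed manifold. Put

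$$Z^{(2)}=\big(S^\infty\times(Z\times_AZ)\big)/\mathbf Z_2,$$

where $\mathbf Z_2$ acts antipodally on $S^\infty$ and exchanges the two factors. This is a bundle $\pi^{(2)}$ over $\mathbf{RP}^\infty\times A$. Let $t$ generate $H^1(\mathbf{RP}^\infty)$. Write $e$ for the top Stiefel–Whitney class and $\pi_*$ for integration over the fibre.

There are natural maps $P:H^i(Z)\to H^{2i}(Z^{(2)})$ with these properties:

* (P1) $P(cc')=P(c)P(c')$.
* (P2) For $Z=A$, the map $P$ is additive, and $P(a)=a(a+t)$ when $a$ has degree one.
* (P3) $P(e(\xi))=e(\xi^{(2)})$ for a vector bundle $\xi$ on $Z$, where $\xi^{(2)}$ is induced by $\xi\times\xi$.
* (P4) $\pi^{(2)}_*P(c)=P(\pi_*c)$.

The first two are basic properties of the construction. The square of the Thom class of $\xi$ restricts to a generator on every fibre, so it is the Thom class of $\xi^{(2)}$. This gives (P3). It also gives (P4), because $\pi_*$ is composed of Thom isomorphisms and the collapse map of a fibrewise embedding of $Z$ in a trivial vector bundle.

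*Proof of Lemma 1.* Let $\pi:B_h\to\mathbf{RP}^{L-1}$ be the projection, whose fibre is $T_h$. Let $\beta$ be the first Stiefel–Whitney class of the tautological line bundle on $\mathbf{RP}^{L-1}$. Define $g_{h,i}\in\mathbf F_2$ by

$$\pi_*\bar W_{\dim T_h+i}(E_h)=g_{h,i}\,\beta^i\qquad(0\le i\le L-1).$$

We must show that $g_{h,L-1}=1$.

Multiply all spaces by an auxiliary copy of $\mathbf{RP}^\infty$, with tautological line bundle $\lambda$ and class $z$. The class

$$e_h:=e(E_h\otimes\lambda)=\sum_iW_i(E_h)\,z^{2^h-i}$$

is invertible once $z$ is inverted, with inverse $\sum_i\bar W_i(E_h)z^{-2^h-i}$. Hence

$$G_h(\beta,z):=\pi_*(e_h^{-1})=\sum_ig_{h,i}\,\beta^iz^{-\nu_h-i},\qquad \nu_h=2^h(L+1)-L. \tag{6}$$

We first derive a recursion in $h$. The manifold $B_{h+1}$ is the quotient of $S^{L-1}\times S^L\times T_h^2$ by the commuting involutions $\tau$ and $\rho$. On the first two factors they act by

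$$\tau(v,p)=(-v,-p),\qquad \rho(v,p)=(v,-p).$$

So $B_{h+1}$ is a bundle $\pi'$ over $\mathbf{RP}^{L-1}\times\mathbf{RP}^L$ with fibre $T_h^2$. Let $\gamma$ generate $H^1(\mathbf{RP}^L)$.

The map $(v,p)\mapsto v\otimes p\in S^\infty$ is invariant under $\tau$ and odd under $\rho$. It exhibits $\pi'$ as a pull-back of $B_h^{(2)}\to\mathbf{RP}^\infty\times\mathbf{RP}^{L-1}$. Under this pull-back, $E_h^{(2)}$ becomes $E_{h+1}$ and $t$ becomes $\beta+\gamma$.

Choose $k$ so large that $c=z^ke_h^{-1}$ is a polynomial in $z$. Applying $P$ to $c\,e_h=z^k$ and using (P1)–(P3), we obtain

$$P(c)\,e_{h+1}=\big(z(z+t)\big)^k .$$

Now integrate over $T_h^2$. By (P4), (P1) and (P2),

$$\pi'_*(e_{h+1}^{-1})=\big(z(z+t)\big)^{-k}P(z^kG_h)=G_h\big(\beta(\beta+t),\,z(z+t)\big)=G_h\big(\beta\gamma,\,z(z+\beta+\gamma)\big).$$

Integration over $\mathbf{RP}^L$ extracts the coefficient of $\gamma^L$. Setting $z=1$, we get, for $0\le n\le L-1$,

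$$g_{h+1,n}=[\beta^n\gamma^L]\ \sum_ig_{h,i}\,(\beta\gamma)^i(1+\beta+\gamma)^{-\nu_h-i}. \tag{7}$$

We now solve (7) for $n=L-1$. The bundle $E_0$ is the tautological line bundle, so all $g_{0,i}=1$, and $\nu_0=1$. For $h=0$ the sum in (7) equals $1/((1+\beta)(1+\gamma))$ modulo $\beta^L$. Hence $g_{1,L-1}=1$.

Let $h\ge1$. Then $R:=\nu_h+L=2^h(L+1)$ is even. Substituting $i=L-r$ in (7) gives

$$g_{h+1,L-1}=\sum_{r=1}^Lg_{h,L-r}\,[\beta^{r-1}\gamma^r](1+\beta+\gamma)^{-(R-r)}=\sum_{r=1}^Lg_{h,L-r}\,\frac{(R+r-2)!}{(R-r-1)!\,(r-1)!\,r!}\pmod 2 .$$

By Lucas' theorem, the multinomial coefficient is odd exactly when no two of $R-r-1$, $r-1$ and $r$ have a binary one in the same position. There are three cases.

* If $r$ is even, $R-r-1$ and $r-1$ are both odd, so the coefficient is even.
* If $r\ge3$ is odd, every binary one of $r-1$ also occurs in $r$, so the coefficient is even.
* If $r=1$, the coefficient is $R-1$, which is odd.

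Thus $g_{h+1,L-1}=g_{h,L-1}$, and the lemma follows by induction. ∎

Without the sign symmetry, the relevant number would be $g_{h,0}$. By (7), $g_{2,0}\equiv\binom{2L+1}{L}$, which already vanishes for $L=2$. The sign symmetry is what makes the argument work in every input dimension.

## 4 ACTIVE SELECTION OF THE INPUTS

For comparison, suppose that each input may depend on the exact outputs seen so far. Let $n_{\rm act}$ be the smallest number of queries with which a deterministic rule identifies every network (1). The argument of this section is a standard descent on dimension, in the spirit of Sontag (2002), and we claim no novelty for it.

Call a connected analytic submanifold of $\mathbf R^d$ *settled* if all its parameters give the same function.

**Sequential Identification**

1. Start with the family $\mathcal C=\{\mathbf R^d\}$.
2. Choose $x$ so that $f(x;\cdot)$ is nonconstant on each unsettled member of $\mathcal C$, and so that different functions belonging to settled members differ at $x$. Observe the output $y$.
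3. Discard the settled members whose value at $x$ is not $y$. Replace each unsettled member $C$ by countably many connected analytic hypersurfaces of $C$ that cover $\{\theta\in C:f(x;\theta)=y\}$.
4. Stop after $d+1$ queries. Otherwise return to step 2.

**Proposition 2** *We have $d\le n_{\rm act}\le d+1$.*

*Proof.* Step 2 asks $x$ to avoid the zeros of countably many nonzero analytic functions, so it can be carried out. The cover in step 3 exists by the derivative argument of Proposition 1, applied in charts of $C$. The true parameter always lies in a member of $\mathcal C$, and after $k$ queries every unsettled member has dimension $d-k$. After $d$ queries all members are therefore settled. The last query leaves a single function.

For the lower bound, start from a small ball around an irreducible parameter. By the independence of (2), we may assume that different parameters in it give different functions. Given a query $x$, either $f(x;\cdot)$ is constant on the current connected manifold, or its differential is nonzero at some point. In the first case, answer with the constant. In the second, answer with the value at that point and pass to a connected piece of the level set through it. The dimension falls by at most one per query, so $d-1$ queries leave more than one function. ∎

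We have $2(d+1)-n_0=2H+3+b(H)\le6H$. Theorem 1 and Proposition 2 therefore give, for every $H$,

$$2-\frac{6}{L+2}\ \le\ \frac{n_{\rm id}}{n_{\rm act}}\ <\ 2 .$$

Similarly, $2d-n_0\le 4H$ gives $2-4/(L+2)\le n_{\rm reg}/d<2$.

## 5 EXAMPLES

The larger network in the experiments of Fukumizu (1996a) has $L=4$ and $H=7$, hence 43 weights. By Theorem 1, the smallest regular design for it has between 68 and 78 points. We next give two families in which the lower bound is attained.

**One hidden unit.** *For $H=1$ and every $L$, we have $n_{\rm reg}=2L+2=n_0$.*

Let $e_i$ be the standard basis vectors, and take

$$X=\{0,\ e_1,\dots,e_L,\ 2e_1,\dots,2e_L,\ -(1,\dots,1)\}.$$

Suppose that $a_0+a_1s(\ell)+p\,s'(\ell)=0$ on $X$, where $p\in V$ and $\ell=u\cdot x+\zeta$ with $u\ne0$. Divide by $s'(\ell)$, using $1/s'(t)=2+e^t+e^{-t}$ and $s(t)/s'(t)=1+e^t$. This gives $\chi(u\cdot x)=q(x)$ on $X$, where $q$ is affine and

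$$\chi(t)=(a_0+a_1)e^{\zeta+t}+a_0e^{-\zeta-t}.$$

If $\chi\equiv0$, then $a_0=a_1=0$. Then $p=0$ as well, because $X$ lies in no hyperplane.

Otherwise $\chi$ has at most one real zero. The second difference along the $i$th axis gives

$$0=\chi(0)-2\chi(u_i)+\chi(2u_i)=4\sinh^2(u_i/2)\,\chi(u_i),$$

where $u_i$ now denotes a coordinate of $u$. So all nonzero coordinates of $u$ equal one number $c$. Let $k\ge1$ be the number of these coordinates.

Some affine function $\mu$ on $\mathbf R$ agrees with $\chi$ at $0$, $c$ and $2c$. Comparing values at $0$ and the $e_i$ shows that $q(x)=\mu(u\cdot x)$. The last point of $X$ then gives a fourth zero of $\chi-\mu$, at $-kc$. By Rolle's theorem, $(\chi-\mu)''=\chi$ has two zeros, which is a contradiction. Hence $X$ is regular.

**One input and the arctangent.** *Replace $s$ by $\arctan$. If $L=1$ and $H$ is a power of two, then $n_{\rm reg}=n_{\rm id}=4H=n_0$.*

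Let $g=a_0+\sum_j\big(a_j\arctan\ell_j+p_j/(1+\ell_j^2)\big)$ be a nontrivial combination of (2) at a separated tuple. Then

$$g'=\sum_j\frac{q_j}{(1+\ell_j^2)^2},\qquad \deg q_j\le2,$$

and no two denominators have a common complex zero. If $q_j=0$, the real affine function $p_j$ vanishes at a nonreal point, so $p_j=0$ and then $a_j=0$.

Thus either $g$ is a nonzero constant, or $g'$ has a nonzero numerator of degree at most $4H-2$. In both cases $g$ has at most $4H-1$ zeros. The same count applies to a nonzero difference of two networks, whose derivative is a sum of $2H$ terms $c_j/(1+\ell_j^2)$. So any $4H$ points form a regular and identifying design.

The proof of the lower bound in Theorem 1 uses only three facts: $s$ is continuously differentiable, $s-s(0)$ is odd, and the functions (2) are independent. It therefore applies here and gives the matching bound.

## 6 CONCLUSION

A fixed design that keeps the information matrix nonsingular at every irreducible logistic perceptron needs at least $2H(L+1)+1-b(H)$ distinct inputs, and $H+b(H)$ more always suffice. The same lower bound holds for identification. As $L\to\infty$, the factor two in Sontag's bound is therefore necessary for the ordinary three-layer perceptron, and sequential selection removes it.

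These are worst-case guarantees. For a single irreducible network, almost every set of $d$ inputs gives a nonsingular matrix. The sequential rule assumes exact outputs and is not an efficient algorithm. We have not determined the exact value of $n_{\rm reg}$ for logistic networks with $H\ge2$. The remaining gap is about one input per hidden unit, independently of $L$.
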